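\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cx}{\leq_{\mathrm{cx}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Estimators with smallest contamination sensitivity\\ for smooth multiparameter families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $F_{\theta}$, $\theta\in\Theta\subset\R^{p}$, be a smooth, nonsingular and continuously identifiable family, discrete or continuous. The contamination sensitivity of an estimator is the slope at zero of its maximum bias curve. We find its smallest value over all estimators, for any norm and allowing for nuisance parameters. Let $\rho(\theta)$ be the largest radius such that every centered random vector in the dual ball of that radius is dominated by the score in the convex order. We prove that every estimator has sensitivity at least $1/\rho(\theta)$ for almost all $\theta$. We construct an estimator, which does not use the contamination rate, with sensitivity at most $1/\rho(\theta)$ for all $\theta$. The worst-case cost of using only M-estimators, over families with nuisance parameters, is exactly the projection constant of the norm. For the Euclidean norm and two or more parameters of interest, M-estimators are never optimal if the score gives no mass to hyperplanes. For one-parameter families on the nonnegative integers with increasing score, the uniform median estimator of Maronna and Yohai is optimal among all estimators. An explicit formula is given for the zero-inflated Poisson family.
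\end{abstract}

\section{Introduction}

Consider data which follow a parametric distribution $F_{\theta}$, except for an unknown fraction $\eps$ of arbitrary outliers. For small $\eps$ the maximum bias of a robust estimator is approximately $\gamma\eps$, and $\gamma$ is called its \emph{contamination sensitivity}. The problem we study is to find the smallest possible $\gamma$, with no restriction on the variance or on the form of the estimator.

Huber (1964) showed that the median has minimax bias for the center of a symmetric unimodal distribution on the line. For general families, Hampel (1974) proposed to work with M-estimators and with the supremum of the influence function, the \emph{gross-error sensitivity} (GES). The multiparameter theory is given by Hampel et al.\ (1986) and Rieder (1994). Maronna and Yohai (2019) found the M-estimator with smallest GES for one-parameter families on the integers with monotone score. It matches the \emph{uniform medians} of the data and of the model, that is, their medians after adding a uniform variable on $[-0.5,0.5]$.

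These results do not cover estimators without an influence function, and the restriction matters. He and Simpson (1993) obtained a lower bound for the bias of general estimators by confounding two parameter values. They showed that minimum variation distance estimators (see Donoho and Liu 1988) come within a dimension-free factor of it, whereas locally linear estimators cannot be bias minimax in high dimensions. Similar bounds up to a constant factor were found by Maronna and Yohai (1993) for regression, and by Diakonikolas et al.\ (2018) for the normal mean.

In this paper we determine the exact constant for every family satisfying the regularity conditions A1--A3 below. It is $1/\rho(\theta)$, where $\rho(\theta)$ is the radius of the largest ball all of whose centered distributions lie below the score in the convex order. The lower bound holds for almost all $\theta$, and for all $\theta$ if the sensitivity is defined locally uniformly. The constant can be almost twice the bound of He and Simpson, and also almost twice the best bound obtainable from one-parameter subfamilies. Our results are of first order in $\eps$; we do not determine the minimax bias for fixed $\eps$.

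The starting point is the uniform median. The added uniform variable splits the population at random into two halves whose mean scores are as far apart as possible. With $q$ parameters of interest, random splittings into $q+1$ classes determine the optimal sensitivity and lead to an estimator attaining it. The equivalence between such splittings and the convex order is classical (Blackwell 1953, Strassen 1965).

Section \ref{secRadius} defines $\rho(\theta)$. Section \ref{secOptimal} states the main theorem, constructs the estimator and compares it with M-estimators. Section \ref{secAsym} deals with its behavior in samples, and Section \ref{secCounts} with families on the integers. The proofs are collected in Section \ref{secProofs}.

\section{The convex radius of the score\label{secRadius}}

Let the $\sigma$-field of the sample space be generated by finite partitions $\cP_{1},\cP_{2},\ldots$, each refining the previous one. On the nonnegative integers $Z_{0}$ one may take for $\cP_{K}$ the sets $\{0\},\ldots,\{K-1\},\{x\geq K\}$, and on $\R^{k}$ one may use dyadic cubes. Define the distance
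\[
d(F,G)=\sum_{K=1}^{\infty}2^{-K}\max_{A\in\cP_{K}}|F(A)-G(A)|.
\]
Let $\Theta\subset\R^{p}$ be open, and let $F_{\theta}$ have density $f_{\theta}$ with respect to a $\sigma$-finite measure $\mu$. We assume throughout that

\begin{description}
\item[A1] The map $\theta\mapsto f_{\theta}\in L^{1}(\mu)$ is continuously differentiable, with gradient $\dot f_{\theta}=s_{\theta}f_{\theta}$.

\item[A2] If $a's_{\theta}=0$ a.s.\ under $F_{\theta}$, then $a=0$.

\item[A3] If $d(F_{\theta_{n}},F_{\theta})\to0$, then $\theta_{n}\to\theta$.
\end{description}

Here $s_{\theta}$ is the score, and $\E_{\theta}s_{\theta}=0$. The assumptions hold, for example, for minimal exponential families on $Z_{0}^{k}$.

The first $q$ coordinates of $\theta$, $1\leq q\leq p$, are to be estimated, and the others are nuisance parameters. For $a\in\R^{p}$ call $\bar a$ the vector of its first $q$ coordinates, and identify $u\in\R^{q}$ with $(u,0)\in\R^{p}$. The Euclidean norm is $|\cdot|$. Errors are measured by a norm $\|y\|_{\theta}$ on $\R^{q}$ which is continuous in $(\theta,y)$; this includes standardization by a continuous information matrix. Let $B_{\theta}$ be the dual unit ball, so that $\|y\|_{\theta}=\max_{u\in B_{\theta}}u'y$.

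Recall that $U\cx V$ means that $\E\varphi(U)\leq\E\varphi(V)$ for all convex $\varphi:\R^{p}\to\R$. We define the \emph{convex radius} of the score as
\begin{equation}
\rho(\theta)=\sup\{r\geq0:\ U\cx s_{\theta}\text{ whenever }U\in rB_{\theta}\text{ a.s.\ and }\E U=0\},\label{defRho}
\end{equation}
where $s_{\theta}$ has its distribution under $F_{\theta}$. Put $\gamma^{\ast}(\theta)=1/\rho(\theta)$.

Let $U$ take finitely many values $u_{i}$ with probabilities $\pi_{i}>0$. A \emph{splitting of $F_{\theta}$ along $U$} is a set of measurable functions $w_{i}\geq0$ such that
\begin{equation}
\sum_{i}\pi_{i}w_{i}(x)=1\text{ for all }x,\qquad\E_{\theta}w_{i}=1,\qquad\E_{\theta}(w_{i}s_{\theta})=u_{i}.\label{split}
\end{equation}
If an observation $x$ is assigned to class $i$ with probability $\pi_{i}w_{i}(x)$, then that class has probability $\pi_{i}$ and mean score $u_{i}$.

\begin{lemma}
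\label{LemEquiv}We have $0<\rho(\theta)<\infty$. For $r>0$ the following are equivalent.

(a) $r\leq\rho(\theta)$.

(b) $F_{\theta}$ has a splitting along every centered $U$ with at most $q+1$ values, all in $rB_{\theta}$.

(c) Whenever finitely many pairs $(a_{i},e_{i})\in\R^{p}\times\R$ satisfy
\begin{equation}
\E_{\theta}\max_{i}(a_{i}'s_{\theta}-e_{i})\leq0,\label{conf}
\end{equation}
there is $y\in\R^{q}$ with $r\|\bar a_{i}-y\|_{\theta}\leq e_{i}$ for all $i$.
\end{lemma}

The proof is in Section \ref{ApEquiv}. Condition (\ref{conf}) implies $e_{i}\geq0$, and it is preserved by deleting pairs and by increasing the $e_{i}$. Hence Helly's theorem turns (c) into the finite-dimensional formula
\begin{equation}
\gamma^{\ast}(\theta)=\sup\ \min_{y}\ \max_{1\leq i\leq q+1}\frac{\|\bar a_{i}-y\|_{\theta}}{e_{i}},\label{dual}
\end{equation}
where the supremum is over all $q+1$ pairs satisfying (\ref{conf}) with $e_{i}>0$.

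\section{Estimators with smallest sensitivity\label{secOptimal}}

\subsection{The main result}

An estimator is any function $T$ from distributions to $\R^{q}$. Let $\cN(\theta,\eps)$ be the set of distributions $(1-\eps)F_{\theta}+\eps H$ with $H$ arbitrary. The maximum bias is
\[
b_{T}(\theta,\eps)=\sup\{\|T(G)-\bar\theta\|_{\theta}:G\in\cN(\theta,\eps)\}.
\]
The contamination sensitivity and its locally uniform version are
\[
\gamma_{T}(\theta)=\limsup_{\eps\downarrow0}\frac{b_{T}(\theta,\eps)}{\eps},\qquad
\gamma_{T}^{u}(\theta)=\lim_{\delta\downarrow0}\ \sup_{|t-\theta|\leq\delta,\ 0<\eps\leq\delta}\frac{b_{T}(t,\eps)}{\eps}.
\]

\begin{theorem}
\label{TheoMain}Assume A1--A3.

(a) Every estimator $T$ satisfies $\gamma_{T}(\theta)\geq1/\rho(\theta)$ for Lebesgue almost all $\theta$, and $\gamma_{T}^{u}(\theta)\geq1/\rho(\theta)$ for all $\theta$.

(b) The estimator $T^{\ast}$ defined below is Fisher-consistent, and
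\[
\gamma_{T^{\ast}}(\theta)\leq\gamma_{T^{\ast}}^{u}(\theta)=1/\rho(\theta)\quad\text{for all }\theta\in\Theta.
\]
\end{theorem}

The two parts are proved in Sections \ref{ApLower} and \ref{ApUpper}. As with the information bound, an exceptional set is unavoidable in (a), since a constant estimator has no bias at one point.

\subsection{The optimal estimator}

Given $G$, let $t=t(G)$ minimize $d(G,F_{t})$; if there is no minimizer, let $t$ be a fixed point of $\Theta$. Choose an integer $K\geq1$. For $u\in\R^{q}$, let $W_{K}(t,u)$ be the set of functions $w$ which are constant on the cells of $\cP_{K}$ and satisfy
\[
0\leq w\leq K,\qquad\E_{t}w=1,\qquad\E_{t}(ws_{t})=u.
\]
Define by a finite linear program
\[
h(u)=\min\{\E_{G}w-1:w\in W_{K}(t,u)\},
\]
with $h(u)=\infty$ if the set is empty. Taking $w=1$ shows that $h(0)\leq0$.

If $G=F_{t+y}$, then $\E_{G}w-1$ is approximately $y'u$. Contamination can increase this quantity by a large multiple of $\eps$, but can decrease it only by about $\eps$. This suggests defining the \emph{depth} of a correction $y\in\R^{q}$ as
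\[
D(y)=\sup\{r\geq0:\ h(u)\leq y'u\text{ for all }u\in rB_{t}\},
\]
and putting
\begin{equation}
T_{K}(G)=\bar t+\widehat y,\qquad\widehat y\in\arg\max_{y}D(y).\label{defTK}
\end{equation}
If $D$ vanishes identically we take $\widehat y=0$. Otherwise a maximizer exists, because $D$ is bounded and the sets $\{D\geq r\}$, $r>0$, are compact (note that $h\geq-1$). If $G=F_{\theta}$, then $t=\theta$ and $D(y)=0$ for $y\neq0$. Thus $T_{K}$ is Fisher-consistent.

Call $\cN(\theta,\eps,\Delta)$ the set of $G$ such that $d(G,G_{0})\leq\Delta$ for some $G_{0}\in\cN(\theta,\eps)$.

\begin{theorem}
\label{TheoTK}Assume A1--A3. Let $\Theta_{0}\subset\Theta$ be compact and $\eta>0$. For each sufficiently large $K$ there are $C,\eps_{0}>0$ such that
\[
\|T_{K}(G)-\bar\theta\|_{\theta}\leq(\gamma^{\ast}(\theta)+\eta)\eps+C\Delta
\]
whenever $\theta\in\Theta_{0}$, $\eps+\Delta\leq\eps_{0}$ and $G\in\cN(\theta,\eps,\Delta)$.
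\end{theorem}

The proof is in Section \ref{ApTK}.

To remove $\eta$ we let $K$ grow as the fit improves. Take increasing compact sets $\Theta_{j}\subset\Theta$ whose interiors cover $\Theta$. Let $K_{j},C_{j},\eps_{j}$ be given by Theorem \ref{TheoTK} for $\Theta_{j}$ and $\eta=1/j$. We may assume that $1\leq C_{1}\leq C_{2}\leq\cdots$ and $\eps_{j}\downarrow0$. Put $\delta_{j}=\eps_{j}/(2jC_{j})$ and $\delta(G)=d(G,F_{t(G)})$, and define
\begin{equation}
T^{\ast}(G)=\begin{cases}
T_{K_{j}}(G)&\text{if }\delta_{j+1}<\delta(G)\leq\delta_{j},\\
\bar t(G)&\text{if }\delta(G)=0\text{ or }\delta(G)>\delta_{1}.
\end{cases}\label{defTstar}
\end{equation}
This definition involves neither $\theta$ nor $\eps$.

\subsection{Comparison with the Hampel approach}

Fix $\theta$ and omit it from the notation. The influence function $\psi$ of a regular Fisher-consistent M-estimator of $\bar\theta$ satisfies
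\begin{equation}
\E\psi=0,\qquad\E(\psi\,a's)=\bar a\quad\text{for all }a\in\R^{p}.\label{IF}
\end{equation}
The minimal GES of Hampel's theory is $\gamma_{M}=\inf\sup_{x}\|\psi(x)\|$, where the infimum is over (\ref{IF}); see Rieder (1994, Chapter 5). Define also
\[
\gamma_{0}=\sup_{a\neq0}\frac{\|\bar a\|}{\E|a's|},\qquad
\gamma_{1}=\sup_{a\neq0}\frac{\|\bar a\|}{\E|a's-\mathrm{med}(a's)|}.
\]
The first is the first-order form of the He--Simpson bound. The second is the minimal GES in the least favorable one-parameter subfamily.

The \emph{projection constant} $\Lambda$ of the norm is the smallest number such that every bounded linear map into $(\R^{q},\|\cdot\|)$, defined on a subspace of a Banach space, extends to the whole space with its norm multiplied by at most $\Lambda$.

\begin{theorem}
\label{TheoM}Assume A1--A3.

(a) $\gamma_{0}\leq\gamma_{1}\leq\gamma^{\ast}\leq\gamma_{M}\leq\Lambda\gamma_{1}$, and $\gamma^{\ast}\leq2\gamma_{0}$.

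(b) For every norm on $\R^{q}$, the supremum of $\gamma_{M}/\gamma^{\ast}$ over all families, with any number of nuisance parameters, equals $\Lambda$. The same supremum is obtained over families on finite sets of integers.

(c) If $q\geq2$, the norm comes from an inner product, and $s$ gives probability zero to every affine hyperplane, then $\gamma^{\ast}<\gamma_{M}$.
\end{theorem}

The proof is in Section \ref{ApM}. The bounds in terms of $\gamma_{0}$ are of the type obtained by He and Simpson (1993), and are included for comparison. Extension of operators is a known tool for comparing linear and nonlinear methods in optimal recovery; see Creutzig and Wojtaszczyk (2004).

It is known that $\Lambda\leq\sqrt q$, that $\Lambda=1$ if and only if the unit ball is a parallelotope, and that for the Euclidean norm
\[
\Lambda=\frac{2\,\Gamma(q/2+1)}{\sqrt{\pi}\,\Gamma((q+1)/2)}
\]
(see Tomczak-Jaegermann 1989). Therefore Hampel's approach gives the smallest sensitivity in every family if and only if the norm is a maximum norm in some basis. This includes $q=1$. For $q=2$ and the Euclidean norm its worst-case cost is the factor $4/\pi$.

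\section{Asymptotics\label{secAsym}}

The next theorem shows that the bounds are attained by the estimators computed from a sample, also when $F_{\theta}$ is continuous. Call $G_{n}$ the empirical distribution of $x_{1},\ldots,x_{n}$.

\begin{theorem}
\label{TheoAsym}Assume A1--A3. Let $\Theta_{0}\subset\Theta$ be compact and $\eta>0$.

(a) There is $\eps^{\ast}>0$ such that, if $\theta\in\Theta_{0}$, $0\leq\eps\leq\eps^{\ast}$ and the $x_{i}$ are i.i.d.\ with distribution $G\in\cN(\theta,\eps)$, then
\[
\limsup_{n\to\infty}\|T^{\ast}(G_{n})-\bar\theta\|_{\theta}\leq(\gamma^{\ast}(\theta)+\eta)\eps\quad\text{a.s.}
\]
In particular $T^{\ast}$ is strongly consistent at the model.

(b) Let $K,C,\eps_{0}$ be as in Theorem \ref{TheoTK}. Let $x_{1},\ldots,x_{m}$ be i.i.d.\ from $F_{\theta}$, $\theta\in\Theta_{0}$, and let the other $n-m=\eps n$ observations be arbitrary. If $0<\alpha<1$ and $\eps+1/(\alpha\sqrt m)\leq\eps_{0}$, then with probability at least $1-\alpha$,
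\[
\|T_{K}(G_{n})-\bar\theta\|_{\theta}\leq(\gamma^{\ast}(\theta)+\eta)\eps+\frac{C}{\alpha\sqrt m}.
\]
\end{theorem}

The proof is in Section \ref{ApUpper}. The constants depend on the family, and we make no claim about computational cost when $p$ is large.

\section{Application to families on the integers\label{secCounts}}

\subsection{The uniform median}

Let $\mathrm{umed}(G)$ be the (smallest) median of $x+v$, where $x\sim G$ and $v$ is independent and uniform on $[-0.5,0.5]$. The estimator of Maronna and Yohai (2019) solves $\mathrm{umed}(F_{T})=\mathrm{umed}(G)$.

\begin{corollary}
\label{CorUmed}Assume A1--A3 with $\Theta$ an interval and $\|y\|_{\theta}=|y|$. Suppose that for all $\theta$, $F_{\theta}$ has support $Z_{0}$ and $s_{\theta}(x)$ is strictly increasing in $x$. Then the uniform median estimator $T$ satisfies
\[
\gamma_{T}^{u}(\theta)=\gamma^{\ast}(\theta)=\frac{1}{\E_{\theta}|s_{\theta}-\mathrm{med}(s_{\theta})|}\quad\text{for all }\theta.
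\]
\end{corollary}

The proof is in Section \ref{ApCor}. Thus this estimator is optimal among all estimators, including at the points where $F_{\theta}(k)=0.5$ for some $k$.

For the Poisson distribution with mean $\lambda$ we get $\gamma^{\ast}=\lambda/\E|x-\mathrm{med}(x)|$, while $\gamma_{0}=\lambda/\E|x-\lambda|$. They coincide only for the countably many $\lambda$ which are medians of $F_{\lambda}$. For $\lambda\leq\log2$ we have $\gamma^{\ast}=1$ and $\gamma_{0}=e^{\lambda}/2$, so the factor 2 in Theorem \ref{TheoM}(a) is sharp.

For $p=q$ independent Poisson counts with means at least 1, use the information norm $\|a\|^{2}=\E(a's)^{2}$, and coordinates in which it is Euclidean. If $|a|=1$ then $\E(a's)^{4}\leq4$, so H\"older's inequality gives $\E|a's|\geq1/2$ and $\gamma^{\ast}\leq4$. On the other hand (\ref{IF}) gives $\E\psi's=p$, and so $\gamma_{M}\geq\sqrt p$. Hence for $p>16$ no M-estimator is optimal.

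\subsection{The zero-inflated Poisson distribution}

Let $x=0$ with probability $\omega$, and otherwise let $x$ be Poisson with mean $\lambda$. Put $z=I(x>0)$, and let sd denote the standard deviation.

\begin{corollary}
\label{CorZIP}For the estimation of $(\omega,\lambda)\in(0,1)\times(0,\infty)$ in the information norm,
\[
\gamma^{\ast}=\sup\left\{\frac{\mathrm{sd}(Y)}{\E|Y|}:\ Y=z,\ \ Y=1-z,\ \text{ or }\ Y=x-kz,\ k=1,2,\ldots\right\}.
\]
\end{corollary}

The proof is in Section \ref{ApCor}.

\subsection{Categorical data with nonresponse}

In Corollaries \ref{CorUmed} and \ref{CorZIP} we have $\gamma^{\ast}=\gamma_{1}$. This is not so in general. Let $f_{\theta}(0)=1/2$ and $f_{\theta}(j)=\theta_{j}/2$ for $j=1,\ldots,k$, where $\sum_{j}\theta_{j}=1$. Here $p=q=k-1$. Identify parameter increments with vectors in $\R^{k}$ whose sum is zero, use the $\ell_{1}$ norm, and take $\theta_{j}=1/k$. Zero is a median of $a's$ and $\E|a's|=\|a\|/2$, so that $\gamma_{0}=\gamma_{1}=2$.

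Let $a_{i}$ have $i$-th coordinate $1/k-1$ and all others $1/k$. Then (\ref{conf}) holds with $e_{i}=1/2$. By symmetry and convexity the minimum in (\ref{dual}) is at $y=0$, which gives $\gamma^{\ast}\geq4(1-1/k)$. The function $\psi(0)=0$, $\psi(j)=-2a_{j}$ satisfies (\ref{IF}) and gives the reverse inequality. Therefore
\[
\gamma^{\ast}=2(1-1/k)\,\gamma_{1}.
\]
For $k\geq3$ the full problem is strictly harder than all its one-parameter subproblems.

\section{Appendix: Proofs of results\label{secProofs}}

Call a function \emph{polyhedral} if it has the form $\varphi(v)=\max_{i}(a_{i}'v-e_{i})$ with finitely many $i$. By monotone convergence it is enough to verify $\cx$ for such functions.

\subsection{Proof of Lemma \ref{LemEquiv}\label{ApEquiv}}

The supremum in (\ref{defRho}) is finite, since taking $U=\pm ru$ gives $r|u|\leq\E_{\theta}|s_{\theta}|$. It is attained because convex functions are continuous.

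(a)$\Rightarrow$(b). Consider the set of all arrays $(\E_{\theta}z_{i},\E_{\theta}(z_{i}s_{\theta}))_{i}$ with $z_{i}\geq0$ and $\sum_{i}z_{i}=1$. It is convex, and it is compact by weak$^{\ast}$ compactness in $L^{\infty}(F_{\theta})$. Its support function in the direction $(-e_{i},a_{i})_{i}$ is $\E_{\theta}\varphi(s_{\theta})$, with $\varphi$ as above. Since
\[
\sum_{i}\pi_{i}(a_{i}'u_{i}-e_{i})\leq\E\varphi(U)\leq\E_{\theta}\varphi(s_{\theta}),
\]
the set contains $(\pi_{i},\pi_{i}u_{i})_{i}$. Take $w_{i}=z_{i}/\pi_{i}$.

For the next implication we need the following fact.

\begin{lemma}
\label{LemMaj}Let $g$ be a bounded function on $rB_{\theta}$, $r>0$, such that $\E g(U)\leq0$ for all centered $U$ with at most $q+1$ values in $rB_{\theta}$. Then for some $y\in\R^{q}$ we have $g(u)\leq y'u$ on $rB_{\theta}$.
\end{lemma}

\textbf{Proof:} Maximizing $\E g(U)$ over the centered distributions on a given finite set is a linear program with $q+1$ equality constraints. If feasible, it has a solution with at most $q+1$ atoms. Hence the concave envelope $\widehat g$ of $g$ satisfies $\widehat g(0)\leq0$. Take for $y$ a supergradient of $\widehat g$ at the interior point $0$. $\square$

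\medskip
(b)$\Rightarrow$(c). Let $\varphi$ be the polyhedral function in (\ref{conf}). For a splitting, Jensen's inequality gives
\[
\sum_{i}\pi_{i}\varphi(u_{i})\leq\sum_{i}\pi_{i}\E_{\theta}(w_{i}\varphi(s_{\theta}))=\E_{\theta}\varphi(s_{\theta})\leq0.
\]
By Lemma \ref{LemMaj} there is $y$ with $(\bar a_{i}-y)'u\leq e_{i}$ for all $i$ and $u\in rB_{\theta}$.

(c)$\Rightarrow$(a). Let $\varphi$ be polyhedral, and subtract a constant so that $\E_{\theta}\varphi(s_{\theta})=0$. By (c), $\varphi(u)\leq y'u$ on $rB_{\theta}$. Hence $\E\varphi(U)\leq0$ for every centered $U$ in $rB_{\theta}$.

It remains to show that $\rho(\theta)>0$. By martingale convergence, $\E_{\theta}(s_{\theta}|\cP_{K})\to s_{\theta}$ in $L^{1}(F_{\theta})$. By A2 we can therefore fix $K'$ such that the bounded function $\chi=\E_{\theta}(s_{\theta}|\cP_{K'})$ makes $\E_{\theta}(\chi s_{\theta}')=\E_{\theta}(\chi\chi')$ nonsingular. For $t$ near $\theta$ put $\psi_{t}=[\E_{t}(\chi s_{t}')]^{-1}(\chi-\E_{t}\chi)$. By A1 these functions are uniformly bounded, and
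\begin{equation}
\E_{t}\psi_{t}=0,\qquad\E_{t}(\psi_{t}s_{t}')=I_{p}.\label{biorth}
\end{equation}
For small $r$, the functions $w_{i}=1+u_{i}'\psi_{\theta}$ give the splittings required in (b).

\subsection{Proof of Theorem \ref{TheoMain}(a)\label{ApLower}}

For $c>0$ and integer $m\geq2$ let
\[
A_{c,m}=\{t\in\Theta:\ b_{T}(t,\eps)\leq c\eps\text{ for }0<\eps\leq1/m\}.
\]
We claim that $c\geq\gamma^{\ast}(\theta)$ whenever $\theta\in\Theta$ is a Lebesgue density point of the closure of $A_{c,m}$.

We verify Lemma \ref{LemEquiv}(c) with $r=1/c$. By increasing the $e_{i}$ slightly and passing to the limit, we may assume that (\ref{conf}) is strict, and so $e_{i}>0$. Since $\theta$ is a density point, there are points $t_{i}\in A_{c,m}$ with $t_{i}=\theta+\delta a_{i}+o(\delta)$ as $\delta\downarrow0$. By A1,
\[
\int\max_{i}\,(1-\delta e_{i})f_{t_{i}}\,d\mu=1+\delta\,\E_{\theta}\max_{i}(a_{i}'s_{\theta}-e_{i})+o(\delta),
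\]
which is less than 1 for small $\delta$. Adding the missing mass anywhere, we obtain a distribution $G_{\delta}\geq(1-\delta e_{i})F_{t_{i}}$. It belongs to $\cN(t_{i},\delta e_{i})$ for every $i$, and therefore
\[
\|T(G_{\delta})-\bar t_{i}\|_{t_{i}}\leq c\,\delta e_{i}\quad\text{for all }i.
\]
The vectors $(T(G_{\delta})-\bar\theta)/\delta$ are bounded, and any limit point $y$ satisfies $\|y-\bar a_{i}\|_{\theta}\leq ce_{i}$. This proves the claim.

If $\gamma_{T}^{u}(\theta)<c$, then some $A_{c,m}$ contains a neighborhood of $\theta$, and so $c\geq\gamma^{\ast}(\theta)$. If $\gamma_{T}(\theta)<\gamma^{\ast}(\theta)$, then $\theta\in A_{c,m}$ for some $m$ and some rational $c<\gamma^{\ast}(\theta)$. By the claim, $\theta$ is not a density point of the closure of that set. Lebesgue's density theorem shows that all such $\theta$ lie in a countable union of null sets.

\subsection{Proof of Theorem \ref{TheoTK}\label{ApTK}}

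We first show that the splittings can be taken bounded and piecewise constant.

\begin{lemma}
\label{LemStab}Let $0<r<\rho(\theta)$. There are an integer $K_{0}$ and a neighborhood of $\theta$ with the following property. For each $t$ in the neighborhood and each centered $U$ with at most $q+1$ values in $rB_{t}$, there is a splitting of $F_{t}$ along $U$ with $w_{i}\in W_{K_{0}}(t,u_{i})$. Moreover, $\rho$ is continuous.
\end{lemma}

\textbf{Proof:} Choose $\alpha\in(0,1)$ with $r<(1-\alpha)^{2}\rho(\theta)$. For $t$ near $\theta$ we have $rB_{t}\subset(1-\alpha)^{2}\rho(\theta)B_{\theta}$. Put $v_{i}=u_{i}/(1-\alpha)$.

\emph{Step 1.} Let $(w_{i}^{0})$ split $F_{\theta}$ along $U/(1-\alpha)^{2}$, and note that $w_{i}^{0}\leq1/\pi_{i}$. Let $S$ be the set of $i$ with $\pi_{i}<\alpha/(2q+2)$, so that $\tau=\sum_{i\in S}\pi_{i}\leq\alpha/2$. For $i\in S$, a splitting along the symmetric variable $\pm v_{i}$ provides a function $z_{i}$ with
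\[
0\leq z_{i}\leq2,\qquad\E_{\theta}z_{i}=1,\qquad\E_{\theta}(z_{i}s_{\theta})=v_{i}.
\]
Put
\[
\zeta=1-\sum_{i\in S}\pi_{i}z_{i}-(1-\alpha)\sum_{i\notin S}\pi_{i}w_{i}^{0}.
\]
Then $0\leq\zeta\leq1$, $\E_{\theta}\zeta=\alpha(1-\tau)$ and $\E_{\theta}(\zeta s_{\theta})=-\sum_{i}\pi_{i}v_{i}=0$. For $i\notin S$ put $z_{i}=(1-\alpha)w_{i}^{0}+\zeta/(1-\tau)$. The $z_{i}$ split $F_{\theta}$ along $U/(1-\alpha)$, and are bounded by $L=2+(2q+2)/\alpha$.

\emph{Step 2.} Let $K\geq K'$ and $\widetilde z_{i}=\E_{\theta}(z_{i}|\cP_{K})$, with value 1 on cells of probability zero. With $\psi_{t}$ as in (\ref{biorth}), define
\[
b_{i}=u_{i}-(1-\alpha)\E_{t}(\widetilde z_{i}s_{t}),\qquad
w_{i}=1+(1-\alpha)(\widetilde z_{i}-\E_{t}\widetilde z_{i})+b_{i}'\psi_{t}.
\]
Since $\sum_{i}\pi_{i}\widetilde z_{i}=1$ and $\sum_{i}\pi_{i}b_{i}=0$, the three equalities (\ref{split}) hold at $t$. Besides,
\begin{align*}
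|\E_{t}\widetilde z_{i}-1|&\leq L\int|f_{t}-f_{\theta}|\,d\mu,\\
|b_{i}|&\leq L\,\E_{\theta}|s_{\theta}-\E_{\theta}(s_{\theta}|\cP_{K})|+L\int|\dot f_{t}-\dot f_{\theta}|\,d\mu.
\end{align*}
These bounds do not depend on $U$. So for a large $K=K_{0}\geq L+1$ and all $t$ near $\theta$, $w_{i}$ differs from $\alpha+(1-\alpha)\widetilde z_{i}$ by at most $\alpha$. Then $0\leq w_{i}\leq K_{0}$, as required.

\emph{Step 3.} By Lemma \ref{LemEquiv} we have shown that $\rho(t)\geq r$ near $\theta$. Conversely, let $\rho(\theta)<r_{1}<r_{2}$. There are a centered $U$ in $r_{1}B_{\theta}$ and a polyhedral $\varphi$ with
\[
\E\varphi(U)>\E_{\theta}\varphi(s_{\theta})=\int\max_{i}(a_{i}'\dot f_{\theta}-e_{i}f_{\theta})\,d\mu.
\]
For $t$ near $\theta$ this inequality persists and $r_{1}B_{\theta}\subset r_{2}B_{t}$. Hence $\rho(t)\leq r_{2}$. $\square$

\begin{lemma}
\label{LemPilot}Let $\Theta_{0}\subset\Theta$ be compact. There is $\kappa>0$ such that, if $\theta\in\Theta_{0}$ and $d(G,F_{\theta})\leq\kappa$, then $d(G,F_{t})$ has a minimizer, and every minimizer satisfies $|t-\theta|\leq d(G,F_{\theta})/\kappa$.
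\end{lemma}

\textbf{Proof:} There is $c>0$ such that $d(F_{t},F_{\theta})\geq c|t-\theta|$ whenever $\theta\in\Theta_{0}$ and $d(F_{t},F_{\theta})\leq c$. Otherwise there would be $\theta_{n}\to\theta\in\Theta_{0}$ and $t_{n}\neq\theta_{n}$ for which both $d(F_{t_{n}},F_{\theta_{n}})$ and its ratio to $|t_{n}-\theta_{n}|$ tend to zero. By A3, $t_{n}\to\theta$. Let $a$ be a limit point of $(t_{n}-\theta_{n})/|t_{n}-\theta_{n}|$. By A1 the integral of $a'\dot f_{\theta}$ over every cell of every $\cP_{K}$ vanishes, which contradicts A2.

Now $d(G,F_{t})\leq d(G,F_{\theta})$ implies $d(F_{t},F_{\theta})\leq2d(G,F_{\theta})$. For small $\kappa$ all such $t$ lie in the closed ball with center $\theta$ and radius $2d(G,F_{\theta})/c$, and this ball is contained in $\Theta$. The result follows by continuity of $d(G,F_{t})$. $\square$

\medskip
We now prove the theorem. If $G\in\cN(\theta,\eps,\Delta)$ then $d(G,F_{\theta})\leq\eps+\Delta$. For small $\eps+\Delta$, Lemma \ref{LemPilot} gives $|t-\theta|\leq(\eps+\Delta)/\kappa$, where $t=t(G)$. Put $r=1/(\gamma^{\ast}(\theta)+\eta/2)$. Since $\rho$ is continuous and $\Theta_{0}$ is compact, a finite covering shows that the conclusion of Lemma \ref{LemStab} holds for this $r$, with $K_{0}$ and the size of the neighborhood independent of $\theta\in\Theta_{0}$. Fix $K\geq K_{0}$, so that $W_{K_{0}}\subset W_{K}$.

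Splittings along $\pm u$ show that $h$ is finite on $rB_{t}$, with values in $[-1,K]$. For a centered $U$ with at most $q+1$ values in $rB_{t}$,
\[
\E h(U)\leq\sum_{i}\pi_{i}(\E_{G}w_{i}-1)=0.
\]
By Lemma \ref{LemMaj}, $D(\widehat y)\geq r$. Thus for each $u$ in the interior of $rB_{t}$ there is $w\in W_{K}(t,u)$ with $\E_{G}w\leq1+\widehat y'u$. Put
\[
R=\int|f_{\theta}-f_{t}-(\theta-t)'\dot f_{t}|\,d\mu,\qquad M=K\,2^{K}\,\#\cP_{K}.
\]
Since $0\leq w\leq K$ and $w$ is constant on the cells of $\cP_{K}$,
\[
\E_{G}w\geq(1-\eps)\E_{\theta}w-M\Delta\geq(1-\eps)\{1+(\bar\theta-\bar t)'u\}-KR-M\Delta.
\]
Combining both inequalities and taking the supremum over $u$, we get
\[
r\,\|(1-\eps)(\bar\theta-\bar t)-\widehat y\|_{t}\leq\eps+KR+M\Delta.
\]
Therefore
\[
\|T_{K}(G)-\bar\theta\|_{t}\leq(\gamma^{\ast}(\theta)+\eta/2)(\eps+KR+M\Delta)+\eps\|\bar\theta-\bar t\|_{t}.
\]
As $\eps+\Delta\to0$ we have, uniformly in $\theta\in\Theta_{0}$, that $R=o(\eps+\Delta)$, $\|\bar\theta-\bar t\|_{t}\to0$ and $\|\cdot\|_{\theta}\leq(1+o(1))\|\cdot\|_{t}$. Since $\gamma^{\ast}$ is bounded on $\Theta_{0}$, the theorem follows.

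\subsection{Proofs of Theorems \ref{TheoMain}(b) and \ref{TheoAsym}\label{ApUpper}}

Fisher-consistency is clear from (\ref{defTstar}). Fix $\Theta_{0}$ and $\eta$. We show that for each sufficiently small $\eps>0$ there is $\Delta>0$ such that
\begin{equation}
\|T^{\ast}(G)-\bar\theta\|_{\theta}\leq(\gamma^{\ast}(\theta)+\eta)\eps\quad\text{for all }\theta\in\Theta_{0},\ G\in\cN(\theta,\eps,\Delta).\label{stable}
\end{equation}

Fix $i\geq5/\eta$ such that $\Theta_{0}$ lies in the interior of $\Theta_{i}$. Given $\eps$, choose $\Delta\in(0,\eps]$ such that $C_{j}\Delta\leq\eps/i$ for the finitely many $j$ with $\eps_{j}\geq2\eps$. Write $t=t(G)$ and $\delta=\delta(G)$. By Lemma \ref{LemPilot}, for small $\eps$ we have
\[
t\in\Theta_{i},\qquad\|\cdot\|_{\theta}\leq2\|\cdot\|_{t},\qquad\delta\leq2\eps\leq\delta_{i}\leq\eps_{i}/2.
\]
So either $\delta=0$, or (\ref{defTstar}) uses an index $j\geq i$.

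If $\delta>0$ and $2\eps\leq\eps_{j}$, Theorem \ref{TheoTK} bounds the error by $(\gamma^{\ast}(\theta)+2/i)\eps$.

If $\delta>0$ and $2\eps>\eps_{j}$, then $C_{j}\delta\leq\eps/i$. Since $G\in\cN(t,0,\delta)$ and $\delta\leq\eps_{j}$, Theorem \ref{TheoTK} for $K_{j}$ gives
\begin{equation}
\|T^{\ast}(G)-\bar t\|_{\theta}\leq2\eps/i,\qquad\text{and also}\quad C_{i}\delta\leq\eps/i.\label{close}
\end{equation}
Both inequalities are trivial if $\delta=0$. Now $F_{t}\in\cN(\theta,\eps,\delta+\Delta)$, $\eps+\delta+\Delta\leq\eps_{i}$ and $T_{K_{i}}(F_{t})=\bar t$. Hence Theorem \ref{TheoTK} for $K_{i}$ gives
\[
\|\bar t-\bar\theta\|_{\theta}\leq(\gamma^{\ast}(\theta)+1/i)\eps+C_{i}(\delta+\Delta)\leq(\gamma^{\ast}(\theta)+3/i)\eps.
\]
Together with (\ref{close}), this proves (\ref{stable}).

By (\ref{stable}) and the continuity of $\gamma^{\ast}$ we have $\gamma_{T^{\ast}}^{u}\leq\gamma^{\ast}$, and Theorem \ref{TheoMain}(a) gives equality. Theorem \ref{TheoAsym}(a) follows from (\ref{stable}) because $d(G_{n},G)\to0$ a.s. The case $\eps=0$ is obtained by letting $\eps\downarrow0$.

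For Theorem \ref{TheoAsym}(b), call $\widehat F_{m}$ the empirical distribution of $x_{1},\ldots,x_{m}$. Then $G_{n}\in\cN(\theta,\eps,\Delta)$ with $\Delta=d(\widehat F_{m},F_{\theta})$, and
\[
\E\Delta\leq\sum_{K}2^{-K}\Big(\sum_{A\in\cP_{K}}\mathrm{Var}\,\widehat F_{m}(A)\Big)^{1/2}\leq m^{-1/2}.
\]
Apply Markov's inequality and Theorem \ref{TheoTK}.

\subsection{Proof of Theorem \ref{TheoM}\label{ApM}}

We start with two remarks. First, a splitting along a centered $U$ exists if there are functions $z_{i}$ with
\begin{equation}
z_{i}\geq0,\qquad\sum_{i}\pi_{i}z_{i}\leq1,\qquad\E z_{i}\leq1,\qquad\E(z_{i}s)=u_{i}.\label{sub}
\end{equation}
In fact, $\zeta=1-\sum_{i}\pi_{i}z_{i}$ satisfies $\E(\zeta s)=0$, and we may take $w_{i}=z_{i}+(1-\E z_{i})\zeta/\E\zeta$. If $\E\zeta=0$, the $z_{i}$ already form a splitting after a change on a null set.

Second, the compact convex set $\{\E(\xi s):|\xi|\leq1\}$ has support function $\E|a's|\geq\|\bar a\|/\gamma_{0}$. Therefore
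\begin{equation}
\text{each }u\in\gamma_{0}^{-1}B\text{ equals }\E(\xi s)\text{ for some function }\xi\text{ with }|\xi|\leq1.\label{zon}
\end{equation}

\textbf{(a)} Clearly $\gamma_{0}\leq\gamma_{1}$. Taking $U=\pm\rho u$ with $u\in B$ gives $\E|a's-c|\geq\rho|\bar a'u|$ for all $c$, and hence $\gamma_{1}\leq\gamma^{\ast}$. If $\psi$ satisfies (\ref{IF}) and $\|\psi\|\leq1/r$, then $w_{i}=1+u_{i}'\psi$ is a splitting along any centered finite-valued $U$ in $rB$. Hence $\gamma^{\ast}\leq\gamma_{M}$. If the $u_{i}$ lie in $(2\gamma_{0})^{-1}B$, write $2u_{i}=\E(\xi_{i}s)$ as in (\ref{zon}). Then $z_{i}=(1+\xi_{i})/2$ satisfies (\ref{sub}), and so $\gamma^{\ast}\leq2\gamma_{0}$.

Finally, the map $a's+c\mapsto\bar a$ is defined on a subspace of $L^{1}(F_{\theta})$ and has norm $\gamma_{1}$. It has an extension to $L^{1}(F_{\theta})$ with norm at most $\Lambda\gamma_{1}$. The extension is of the form $g\mapsto\E(g\psi)$ with $\|\psi\|\leq\Lambda\gamma_{1}$, and this $\psi$ satisfies (\ref{IF}).

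\medskip
\textbf{(b)} By (a), $\gamma_{M}/\gamma^{\ast}\leq\Lambda$. Given $\eta>0$, take a linear map $J:\R^{q}\to\ell_{\infty}^{N}$ with $\|y\|\leq\|Jy\|_{\infty}\leq(1+\eta)\|y\|$. Put $m=2^{N}$, and let $Q:\ell_{1}^{m}\to\ell_{\infty}^{N}$ send the basis vectors to the vertices of the unit cube. Thus $Q$ maps the unit ball onto the unit ball. With $p=q+m-N$, choose a linear bijection $S:\R^{p}\to Q^{-1}(J\R^{q})$ such that $QSa=J\bar a$. For $\theta$ near $0$ define on $\{-m,\ldots,m\}$
\[
f_{\theta}(0)=\frac12,\qquad f_{\theta}(\pm k)=\frac{1}{4m}\pm\frac{(S\theta)_{k}}{2},\quad k=1,\ldots,m.
\]
This family satisfies A1--A3. At $\theta=0$ the distribution is symmetric, the score is an odd function of $x$, and $\E|a's|=\|Sa\|_{1}\geq\|J\bar a\|_{\infty}\geq\|\bar a\|$. Thus $\gamma_{0}\leq1$.

We show that $\gamma^{\ast}\leq1$. Let $U$ be centered with values $u_{i}\in B$, and write $u_{i}=\E(\xi_{i}s)$ as in (\ref{zon}). Replacing $\xi_{i}$ by its odd part, we may take it odd. Put $\xi=\sum_{i}\pi_{i}\xi_{i}$ and
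\[
z_{i}=|\xi_{i}-\xi|+(\xi_{i}-\xi).
\]
Since $\E(\xi s)=0$ and $|\xi_{i}-\xi|$ is even, $\E(z_{i}s)=u_{i}$. Since $\xi_{i}-\xi$ is odd, bounded by 2 and zero at $x=0$, we have $\E z_{i}\leq1$. Lastly, $\sum_{i}\pi_{i}z_{i}(x)$ is the mean absolute deviation of a variable with values in $[-1,1]$, and so it is at most 1. Thus (\ref{sub}) holds and $\gamma^{\ast}\leq1$.

Now let $\psi$ satisfy (\ref{IF}). Let $V:\ell_{1}^{m}\to\R^{q}$ send the $k$-th basis vector to $(\psi(k)-\psi(-k))/2$. Then $\|V\|\leq\sup\|\psi\|$ and $VSa=\E(\psi\,a's)=\bar a$. In particular $V$ vanishes on the kernel of $Q$. Hence $V=PQ$, where $\|P\|=\|V\|$ and $PJ$ is the identity.

Let $A$ be a bounded linear map from a subspace of a Banach space into $\R^{q}$. By the Hahn--Banach theorem applied to each coordinate, $JA$ has an extension with the same norm. Composing it with $P$ gives an extension of $A$ with norm at most $(1+\eta)\|P\|\|A\|$. Therefore $\Lambda\leq(1+\eta)\gamma_{M}\leq(1+\eta)\gamma_{M}/\gamma^{\ast}$.

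\medskip
\textbf{(c)} Suppose that $\gamma^{\ast}=\gamma_{M}$. After rescaling the norm and changing coordinates, we may assume that both equal 1 and that the norm is $|\cdot|$. By weak$^{\ast}$ compactness there is $\psi$ satisfying (\ref{IF}) with $|\psi|\leq1$.

For $r>1$ take pairs $(a_{i},e_{i})$ for which the minimum in (\ref{dual}) exceeds $1/r$. Subtracting a common vector from the $a_{i}$ does not affect (\ref{conf}), so we may assume that the minimizer is $y=0$. Keep only the indices attaining the maximum. By optimality, $0$ is in the convex hull of their $\bar a_{i}$, and they satisfy $e_{i}\leq r|\bar a_{i}|$. Hence
\[
\E\max_{i}(a_{i}'s-r|\bar a_{i}|)\leq0.
\]
Subtract from all the $a_{i}$ the nuisance part of the first one, and rescale so that $\max_{i}|a_{i}|=1$. Letting $r\downarrow1$ along a subsequence, we get vectors $a_{i}$ with $0$ in the convex hull of the $\bar a_{i}$ and
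\[
\E\max_{i}\ell_{i}\leq0,\qquad\text{where }\ell_{i}=a_{i}'s-|\bar a_{i}|.
\]
By the normalization, the $a_{i}$ are not all equal. Put $u_{i}=\bar a_{i}/|\bar a_{i}|$, or $u_{i}=0$ if $\bar a_{i}=0$, and $w_{i}=1+u_{i}'\psi$. Then $w_{i}\geq0$, $\E w_{i}=1$ and $\E(w_{i}\ell_{i})=0$.

Suppose first that $\bar a_{j}=0$ for some $j$. Then $\E\ell_{j}=0$, so $\ell_{i}\leq\ell_{j}$ a.s.\ for all $i$. Since also $\E\{w_{i}(\ell_{j}-\ell_{i})\}=0$, we have $\ell_{i}=\ell_{j}$ with positive probability. For $a_{i}\neq a_{j}$ this contradicts the assumption on hyperplanes.

Otherwise $\sum_{i\in I}\pi_{i}u_{i}=0$ for some positive probabilities $\pi_{i}$ and distinct unit vectors $u_{i}$, $i\in I$. Then $\sum_{i\in I}\pi_{i}w_{i}=1$ and
\[
0\geq\E\max_{i}\ell_{i}\geq\sum_{i\in I}\pi_{i}\E(w_{i}\ell_{i})=0.
\]
So for $i\in I$, $w_{i}=0$ a.s.\ wherever $\ell_{i}$ is not maximal. Ties have probability zero, and $w_{i}=0$ means $\psi=-u_{i}$. Thus a.s.\ $\psi=-u_{i}$ for all $i\in I$ except at most one. This forces $I$ to have two elements and $\psi$ to take its values on a line, which contradicts (\ref{IF}) because $q\geq2$.

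\subsection{Proofs of Corollaries \ref{CorUmed} and \ref{CorZIP}\label{ApCor}}

\textbf{Corollary \ref{CorUmed}.} Since $\Lambda=1$, Theorem \ref{TheoM}(a) gives $\rho(t)=\E_{t}|s_{t}-\mathrm{med}(s_{t})|$. Put $m_{t}=\mathrm{umed}(F_{t})$ and
\[
w_{t}^{\pm}(x)=2\,\mathrm{P}\{\pm(x+v-m_{t})>0\mid x\}.
\]
Let $k$ be the smallest median of $F_{t}$. Then $\E_{t}w_{t}^{\pm}=1$, and $w_{t}^{\pm}(x)-1=\pm\,\mathrm{sign}(x-k)$ for $x\neq k$. Hence
\[
\E_{t}(w_{t}^{\pm}s_{t})=\E_{t}\{(w_{t}^{\pm}-1)(s_{t}-s_{t}(k))\}=\pm\rho(t).
\]
Under $F_{t}$ the variable $x+v$ has a positive density on $(-0.5,\infty)$. For $m>-0.5$, $\mathrm{P}_{t}(x+v>m)$ has a positive derivative in $t$, because the score is strictly increasing. So $m_{t}$ is continuous and strictly increasing.

Let $(\theta,\eps)\to(\theta_{0},0)$. Then $\mathrm{umed}(G)\to m_{\theta_{0}}$ uniformly over $G\in\cN(\theta,\eps)$, so $T=T(G)$ exists and tends to $\theta_{0}$. The estimating equation gives
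\[
1=\E_{G}w_{T}^{\pm}\geq(1-\eps)\E_{\theta}w_{T}^{\pm}=(1-\eps)\{1\pm\rho(T)(\theta-T)+o(|\theta-T|)\}.
\]
Hence $(\rho(\theta_{0})+o(1))|T-\theta|\leq\eps/(1-\eps)$, that is, $\gamma_{T}^{u}(\theta_{0})\leq\gamma^{\ast}(\theta_{0})$. Theorem \ref{TheoMain}(a) gives equality.

\medskip
\textbf{Corollary \ref{CorZIP}.} Call $1/r$ the supremum in the statement. The family is exponential with sufficient statistic $(z,x)$, which is the image of $s$ under an invertible affine map. Each listed $Y$ equals $a's+\E Y$ for some $a$ with $\|a\|=\mathrm{sd}(Y)$. Thus $1/r\leq\gamma_{1}\leq\gamma^{\ast}$.

Conversely, let $U$ be centered in $rB$, and let $(z^{\ast},x^{\ast})$ be its image under the same affine map. To each listed $Y$ corresponds $Y^{\ast}=a'U+\E Y$. The variable $a'U$ is centered and bounded in absolute value by $r\,\mathrm{sd}(Y)\leq\E|Y|$. By convexity,
\begin{equation}
\E|Y^{\ast}|\leq\max(\E|Y|,|\E Y|)=\E|Y|.\label{ridge}
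\end{equation}
If $Y\geq0$, this says that $\E|Y^{\ast}|\leq\E Y^{\ast}$, and so $Y^{\ast}\geq0$. Therefore $0\leq z^{\ast}\leq1$ and $x^{\ast}\geq z^{\ast}$ a.s.

Let $\varphi$ be polyhedral on $\R^{2}$. On $[1,\infty)$, the linear interpolation of $\varphi(1,\cdot)$ at the integers lies above $\varphi(1,\cdot)$. It has the form $c_{0}+c_{1}x+\sum_{k\geq1}\beta_{k}|x-k|$, with a finite sum and $\beta_{k}\geq0$. Put
\[
\widetilde\varphi(z,x)=(1-z)\varphi(0,0)+c_{0}z+c_{1}x+\sum_{k\geq1}\beta_{k}|x-kz|.
\]
Writing $(z,x)=(1-z)(0,0)+z(1,x/z)$ shows that $\varphi\leq\widetilde\varphi$ for $0<z\leq1$ and $x\geq z$. By continuity this also holds for $z=0$, $x\geq0$. There is equality at $(0,0)$ and at all points $(1,k)$, $k\geq1$. Hence, by (\ref{ridge}),
\[
\E\varphi(z^{\ast},x^{\ast})\leq\E\widetilde\varphi(z^{\ast},x^{\ast})\leq\E\widetilde\varphi(z,x)=\E\varphi(z,x).
\]
Thus $U\cx s$, and $\rho\geq r$.

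\bigskip
\noindent\textbf{References}
\medskip

Blackwell, D. (1953). Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics}, \textbf{24}, 265--272.

Creutzig, J. and Wojtaszczyk, P. (2004). Linear vs.\ nonlinear algorithms for linear problems. \emph{Journal of Complexity}, \textbf{20}, 807--820.

Diakonikolas, I., Kamath, G., Kane, D.M., Li, J., Moitra, A. and Stewart, A. (2018). Robustly learning a Gaussian: getting optimal error, efficiently. \emph{Proceedings of the 29th ACM-SIAM Symposium on Discrete Algorithms}. arXiv:1704.03866.

Donoho, D.L. and Liu, R.C. (1988). The ``automatic'' robustness of minimum distance functionals. \emph{Annals of Statistics}, \textbf{16}, 552--586.

Hampel, F.R. (1974). The influence curve and its role in robust estimation. \emph{Journal of the American Statistical Association}, \textbf{69}, 383--393.

Hampel, F.R., Ronchetti, E.M., Rousseeuw, P.J. and Stahel, W.A. (1986). \emph{Robust Statistics: The Approach Based on Influence Functions}. Wiley, New York.

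He, X. and Simpson, D.G. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. \emph{Annals of Statistics}, \textbf{21}, 314--337.

Huber, P.J. (1964). Robust estimation of a location parameter. \emph{Annals of Mathematical Statistics}, \textbf{35}, 73--101.

Maronna, R.A. and Yohai, V.J. (1993). Bias-robust estimates of regression based on projections. \emph{Annals of Statistics}, \textbf{21}, 965--990.

Maronna, R.A. and Yohai, V.J. (2019). Optimal robust estimators for families of distributions on the integers. arXiv:1911.03982.

Rieder, H. (1994). \emph{Robust Asymptotic Statistics}. Springer, New York.

Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics}, \textbf{36}, 423--439.

Tomczak-Jaegermann, N. (1989). \emph{Banach--Mazur Distances and Finite-Dimensional Operator Ideals}. Longman, Harlow.

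\end{document}
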